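# A Short Proof of the Risk Formula for Robust Regression with Asymmetric Heavy-Tail Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When the noise is skewed, a conditional mean can be estimated by fitting conditional quantiles and then correcting them by least squares. Takeuchi, Bengio and Kanamori showed when such a correction exists and derived the asymptotic risk of the resulting estimator. We give short proofs of both results. The first follows from a one-line identity, for which we claim no novelty. Our contribution is the proof of the second. Centering the model splits the error into two squares, and one Gaussian comparison controls every random remainder, for least squares and quantile regression at once. The proof concerns the actual expected risk and allows non-linear models. It assumes independent noise of finite variance, with positive density at the fitted quantile. It also assumes an identifiable, nondegenerate, locally smooth model, with a square-integrable Lipschitz constant and a compact parameter set (the intercept is free).

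## 1 Introduction

Data such as insurance claims are usually small and occasionally very large. Least squares (LS) regression is unstable on such data, while median regression is stable but misses the mean. The RRAT algorithm (Robust Regression for Asymmetric Tails) of [1] estimates most parameters by quantile regression and leaves only a few to LS.

The theory in [1] has two parts. The representation part, whose general form is Theorem 2, says that the conditional mean is a function of conditional quantiles. The quantitative part, Property 2, gives the risk of RRAT and determines when it improves on LS. Almost all of the mathematical work in [1] goes into Property 2. Our goal is to prove both parts as directly as possible, using no result from [1]. We keep its numbering.

Throughout, $X$ is the input, $Y$ the output and $Z$ the noise, with cdf $F_Z$ and quantiles $F_Z^{-1}(p)=\inf\{z:F_Z(z)\ge p\}$. The sample consists of $N$ i.i.d. observations. We write $P_N$ for the sample average and $P$ for the average over a fresh observation, with any estimated parameter held fixed. "UI" means uniformly integrable as a sequence in $N$.

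## 2 Earlier Methods

Regression at the quantile order $p\in(0,1)$ minimizes the empirical average of $\rho_p(e)=e\,(p-1\{e<0\})$ over the residuals [2]. Kanamori and Takeuchi [3] estimate the mean of a location-scale model by a linear combination of such regressions. The idea of our proof of Theorem 2 should be credited to that line of work.

The derivation of Property 2 in [1] computes an influence function with Dirac deltas. It then expands the variance of the intercept into four terms, uses leave-one-out estimators, computes a slope-intercept covariance and inverts a block matrix. The remainders are treated formally.

The standard rigorous route has several stages. One proves consistency, obtains a rate by chaining and peeling, and derives asymptotic normality [4, Theorem 5.23]. A further argument gives convergence of moments [5, 6]. Convexity shortens the proof of normality for linear models [7], but it is unavailable for non-linear ones.

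We avoid the covariance calculations by centering. We replace the consistency, chaining, peeling and moment arguments by one lemma, whose ingredients are known:

- Symmetrization and Gaussian comparison for Lipschitz classes are classical [8]. Minsker [9] uses them in a proof of asymptotic normality.
- Subtracting a quadratic inside a supremum is the offset device of [10].
- Comparison of non-centered Gaussian vectors is due to Vitale [11]; see also [12].

Our comparison of two points of a quadratic expansion is also standard [4]. What we add is the combination, in which one inequality gives the rate, the expansion and the uniform integrability.

## 3 Robust Regression for Asymmetric Tails Revisited

### 3.1 Introductory Example

Let $Y=aX+b+Z$. Take any slope estimate $\hat a$, and let the intercept be the average residual. The error of the fitted line at $x$ is
$$(\hat a-a)(x-EX)+\big\{\bar Z-(\hat a-a)(\bar X-EX)\big\}.$$
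The first term has mean zero in $x$ and the second is constant, so their mean squares add. The product inside the braces is negligible, because both factors are of order $N^{-1/2}$.

We therefore expect the intercept to cost $Var[Z]/N$, whichever slope estimate is used. Its correlation with $\hat a$ never enters. Appendix D makes this rigorous for non-linear models.

### 3.2 Algorithm

RRAT($n$) fits quantile regressions of orders $p_1,\dots,p_n$ and then regresses $Y$ on their outputs by LS. The risk formula concerns RRAT(1) in the model
$$Y=f(X;\alpha^*)+\beta^*+Z,\qquad \alpha^*\in\Theta\subset\mathbb R^d,\quad \beta^*\in\mathbb R. \tag{1}$$
Here RRAT(1) and LS can be written as one procedure.

> **Input:** the sample, and a loss $\rho=\rho_p$ (RRAT) or $\rho(e)=e^2/2$ (LS).
> (1) Let $(\hat\alpha,\hat\gamma)$ be any measurable minimizer of $P_N\,\rho(Y-f(X;\alpha)-\gamma)$ over $\Theta\times\mathbb R$.
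> (2) Let $\hat\beta=P_N\{Y-f(X;\hat\alpha)\}$.
> **Output:** $f(x;\hat\alpha)+\hat\beta$.

For LS, step (2) returns $\hat\gamma$. The **risk** is $E[\mathcal E_N]$, where
$$\mathcal E_N=P\big\{f(X;\hat\alpha)+\hat\beta-f(X;\alpha^*)-\beta^*\big\}^2 .$$

### 3.3 Problems for Which a Correction Exists

Consider the noise structure
$$Y=g_\mu(X)+Z\,g_\sigma(g_\mu(X)), \tag{2}$$
where $g_\sigma>0$ and $Z$ is independent of $X$, with mean zero and continuous cdf. Then $E[Y|X]=g_\mu(X)$. Let $f_p(x)$ be the conditional $p$-th quantile of $Y$, and put $q_i=F_Z^{-1}(p_i)$.

> **Theorem 1.** Under eq. (2), $g_\mu$ is a function of $f_{p_1}$ if and only if $h(y)=y+q_1g_\sigma(y)$ is injective on the range of $g_\mu$. When that range is an interval and $g_\sigma$ is continuous, this is equivalent to strict monotonicity of $h$ (proof in appendix A).

The word "monotonic" in [1] has to be read in this sense. With two quantiles, no such condition is needed.

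> **Theorem 2.** Under eq. (2), if $p_1\ne p_2$, then
> $$E[Y|X]=\frac{q_2f_{p_1}(X)-q_1f_{p_2}(X)}{q_2-q_1}.$$
> The same holds if $g_\sigma(g_\mu(X))$ is replaced by any positive function of $X$ (proof in appendix B).

In particular, the assumption in [1] that $p_1$ and $p_2$ differ from $F_Z(0)$ is unnecessary.

### 3.4 Properties of the Estimator

> **Property 1.** Under eq. (2), if $g_\sigma(y)=c_0+c_1y$ and $1+q_1c_1\neq0$, then $g_\mu$ is an affine function of $f_{p_1}$ (proof in appendix C).

The case $1+q_1c_1=0$ is also excluded in the proof in [1].

We now return to eq. (1), with $d\ge1$ and with $Z$ independent of $X$, $EZ=0$ and $\sigma^2=Var[Z]<\infty$. The regularity conditions are largely implicit in [1]. We use the following.

- **(A1)** $\Theta$ is compact, with $\alpha^*$ in its interior. For $\alpha\neq\alpha^*$, the difference $f(X;\alpha)-f(X;\alpha^*)$ is not almost surely constant.
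- **(A2)** $|f(x;\alpha)-f(x;\alpha')|\le L(x)|\alpha-\alpha'|$ on $\Theta$, with $EL(X)^2<\infty$. For almost every $x$, the function $f(x;\cdot)$ is $C^1$ near $\alpha^*$.
- **(A3)** $\Sigma=Cov[\nabla_\alpha f(X;\alpha^*)]$ is invertible.
- **(A4)** For RRAT only: $F_Z$ is differentiable at $q=F_Z^{-1}(p)$, and $F_Z'(q)>0$.

> **Property 2.** Under (A1)–(A4),
> $$E[\mathcal E_N]=\frac{\sigma^2+d\,\tau^2}{N}+o\Big(\frac1N\Big),\qquad \tau^2=\begin{cases}\sigma^2&\text{for LS},\\[2pt] p(1-p)/F_Z'(q)^2&\text{for RRAT(1)}.\end{cases}$$
> Hence RRAT(1) has the smaller leading term if and only if $p(1-p)/F_Z'(q)^2<\sigma^2$ (proof in appendix D).

Two examples explain why the informal statement in [1] must be made precise.

*The rank condition.* That statement asks for the second derivative of $f$ in $\alpha$ to have full rank. Taken literally, this is not enough. For $f(x;\alpha)=\alpha^2$, both methods output $\bar Y$, and the LS risk is $\sigma^2/N$ instead of $2\sigma^2/N$. The derivation in [1] actually inverts the second-moment matrix of $(\nabla_\alpha f,1)$, which is possible exactly when (A3) holds.

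*The parameter set.* Compactness cannot simply be dropped. Let $f(x;\alpha)=\alpha x$, $\Theta=\mathbb R$, $\sigma>0$ and $X=e^{-1/U}$ with $U$ uniform on $(0,1)$. Put $M=\max_iX_i$. Given the inputs, the LS slope has variance at least $\sigma^2/(NM^2)$. Since $\Pr(M\le t)=(\log 1/t)^{-N}$ for $t<1/e$, we have $EM^{-2}=\infty$. So the risk is infinite for every $N\ge2$.

If "risk" is read as the mean of the limit law, as is common in asymptotic calculations, consistency can replace (A1).

> **Property 3.** Let $\Theta$ be any set with $\alpha^*$ in its interior. Assume (A2) on a neighborhood of $\alpha^*$, (A3), (A4), and $\hat\alpha\to\alpha^*$ in probability. Then $N\mathcal E_N$ converges in law to $\sigma^2\chi_1^2+\tau^2\chi_d^2$, with independent terms. This law has mean $\sigma^2+d\tau^2$ (proof in appendix E).

## 4 Conclusion

The existence of a correction for RRAT comes down to solving linear equations or inverting a function of one variable. Under (A1)–(A4), the risk formula follows from an orthogonal decomposition and one Gaussian comparison. The argument needs only second moments of the noise and of the Lipschitz constant, and it uses no second derivatives of the model.

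## A Proof of Theorem 1

**proof:** Quantiles commute with increasing affine maps, so
$$f_{p_i}(x)=g_\mu(x)+q_i\,g_\sigma(g_\mu(x)). \tag{3}$$
Thus $f_{p_1}=h\circ g_\mu$, which determines $g_\mu$ exactly when $h$ is injective on the range of $g_\mu$. A continuous function on an interval is injective exactly when it is strictly monotone. **Q.E.D.**

## B Proof of Theorem 2

**proof:** By continuity $F_Z(q_i)=p_i$, so $q_1\ne q_2$. By eq. (3), $q_2f_{p_1}-q_1f_{p_2}=(q_2-q_1)g_\mu$, whatever the scale function is. **Q.E.D.**

## C Proof of Property 1

**proof:** By eq. (3), $g_\mu=(f_{p_1}-q_1c_0)/(1+q_1c_1)$. **Q.E.D.**

## D Proof of Property 2

We use the Sudakov–Fernique inequality in the following form [11], [12, Theorem 1.2].

> If $\xi,\eta$ are finite-dimensional Gaussian vectors with the same mean vector, and $Var(\xi_j-\xi_k)\le Var(\eta_j-\eta_k)$ for all $j,k$, then $E\max_j\xi_j\le E\max_j\eta_j$.

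The proof in [12] is brief. Take $\xi,\eta$ independent, with common mean $a$, and put $\zeta=a+\sqrt{1-s}\,(\xi-a)+\sqrt s\,(\eta-a)$ and $w_j=e^{\lambda\zeta_j}/\sum_ke^{\lambda\zeta_k}$. Gaussian integration by parts gives
$$\frac{d}{ds}E\,\frac1\lambda\log\sum_je^{\lambda\zeta_j}=\frac\lambda4\sum_{j,k}E[w_jw_k]\,\{Var(\eta_j-\eta_k)-Var(\xi_j-\xi_k)\}\ge0,$$
and one lets $\lambda\to\infty$.

> **Lemma.** Let $0\in T\subset\mathbb R^k$. Let $r_\theta$, $\theta\in T$, be functions of an observation $W$, with $r_0=0$, $|r_\theta-r_{\theta'}|\le J|\theta-\theta'|$ and $PJ^2<\infty$. For $\varepsilon>0$, put
> $$U_N=N\sup_{\theta\in T}\big\{(P_N-P)r_\theta-\varepsilon|\theta|^2\big\}\ \ge 0 .$$
> Then $U_N$ is UI, and $EU_N\le \pi k\,PJ^2/(2\varepsilon)$.

**proof:** Fix $t\ge0$ and put $a(\theta)=\varepsilon N|\theta|^2+t\,1\{\theta\ne0\}$, so that
$$(U_N-t)_+=\sup_\theta\{N(P_N-P)r_\theta-a(\theta)\}.$$
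Take an independent copy $(W_i')$ of the sample and independent standard normals $g_i$. Put $\Delta_i(\theta)=r_\theta(W_i)-r_\theta(W_i')$. We apply Jensen's inequality to the $W_i'$, insert the signs of the $g_i$ by symmetry, and apply Jensen's inequality to the $|g_i|$. This gives
$$E(U_N-t)_+\le E\sup_\theta\Big\{\sqrt{\pi/2}\,\sum_ig_i\Delta_i(\theta)-a(\theta)\Big\}.$$

Given both samples, the process in braces is Gaussian. Its increments have variance at most $NA_N|\theta-\theta'|^2$, where
$$A_N=\frac{\pi}{2N}\sum_i\{J(W_i)+J(W_i')\}^2 .$$
We compare it with $\sqrt{NA_N}\,G\cdot\theta-a(\theta)$, where $G$ is an independent standard normal vector in $\mathbb R^k$. The comparison extends from finite sets containing $0$ to $T$ by separability and monotone convergence. Completing the square in $\theta$,
$$E(U_N-t)_+\le E\Big(\frac{A_N|G|^2}{4\varepsilon}-t\Big)_+\le E\Big(\frac{A_1|G|^2}{4\varepsilon}-t\Big)_+ .$$
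The last step holds by convexity, since $A_N$ is an average of copies of $A_1$. As $EA_1\le2\pi PJ^2$, taking $t=0$ gives the bound. Letting $t\to\infty$ gives uniform integrability. **Q.E.D.**

The case $T=\mathbb R$, $r_\theta=\theta B$, $\varepsilon=1/4$ shows that
$$N\{(P_N-P)B\}^2\ \text{ is UI whenever } PB^2<\infty. \tag{4}$$

**proof of Property 2:** Translate so that $\alpha^*=0$, and let $D=\max_\Theta|\alpha|$. For LS, set $q=0$.

*Step 1: centering.* Let $h_\alpha$ be $f(\cdot\,;\alpha)-f(\cdot\,;0)$ minus its mean, and let $\dot h$ be $\nabla_\alpha f(\cdot\,;0)$ minus its mean. By step (2) of the algorithm, the prediction error is $h_{\hat\alpha}+P_N(Z-h_{\hat\alpha})$. Since $Ph_\alpha=0$,
$$\mathcal E_N=Ph_{\hat\alpha}^2+(P_NZ-P_Nh_{\hat\alpha})^2. \tag{5}$$

Put $\theta=(\alpha,b)$ and $u_\theta=h_\alpha+b$. The mean of $f(\cdot\,;\alpha)-f(\cdot\,;0)$ can be absorbed into the free intercept. So $\hat\alpha$ is the first part of a minimizer $\hat\theta=(\hat\alpha,\hat b)$, over $\Theta\times\mathbb R$, of
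$$Q_N(\theta)=P_N\{\rho(Z-q-u_\theta)-\rho(Z-q)\}.$$
The map $\theta\mapsto u_\theta$ has Lipschitz constant $\Lambda=L+PL+1$. Put $v=(\dot h,1)$ and $K=Pvv'=\operatorname{diag}(\Sigma,1)$.

Call a function *flat* if its Lipschitz constant on the ball of radius $\delta$ about $0$ tends to zero with $\delta$. By (A2), $u_\theta-v\cdot\theta$ is almost surely flat in $\theta$. For the subtracted mean, this follows by dominated convergence.

To treat both methods together, we use the following notation.

| | $m(z,u)$ | $\psi(z)$ | $\kappa$ | $\Phi(u)=E\,m(Z,u)$ |
|---|---|---|---|---|
| RRAT | $\rho_p(z-q-u)-\rho_p(z-q)$ | $p-1\{z<q\}$ | $F_Z'(q)$ | $\int_0^u\{F_Z(q+s)-p\}\,ds$ |
| LS | $-zu+\frac12\min(u^2,1)$ | $z$ | $1$ | $\frac12\min(u^2,1)$ |

In both rows, using (A4) in the first:

- $P\psi=0$ and $P\psi^2=\kappa^2\tau^2$.
- $m(Z,\cdot)$ is $(|Z|+1)$-Lipschitz, and $m(Z,u)+\psi(Z)u$ is almost surely flat in $u$.
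- $0<\Phi(u)\le Cu^2$ for $u\neq0$ and some constant $C$, and $\Phi(u)\sim\kappa u^2/2$ as $u\to0$.

Write $m_\theta=m(Z,u_\theta(X))$. Its Lipschitz constant $(|Z|+1)\Lambda$ is square integrable, by independence. Also $P_Nm_\theta\le Q_N(\theta)$, with equality if $\max_i|u_\theta(X_i)|\le1$. Dominated convergence, with a multiple of $\Lambda^2$ as bound, gives
$$Pm_\theta=P\Phi(u_\theta)=\tfrac\kappa2\,\theta'K\theta+o(|\theta|^2),\qquad Ph_\alpha^2=\alpha'\Sigma\alpha+o(|\alpha|^2). \tag{6}$$

*Step 2: rate and integrability.* The number $\hat b$ is the mean or a $p$-th quantile of the values $Z_i-q-h_{\hat\alpha}(X_i)$. These are bounded in absolute value by the sample values of $B=|Z-q|+D\Lambda$. Hence $|\hat b|\le C'P_NB$, where $C'=1$ for LS and, by Markov's inequality, $C'=1/\min(p,1-p)$ for RRAT. So on the event $\Omega_N=\{(P_N-P)B\le1\}$, the estimate $\hat\theta$ lies in a fixed compact set $T=\Theta\times[-R,R]$.

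The function $Pm_\theta$ is continuous, and by (A1) it is positive for $\theta\ne0$. Together with eq. (6) and (A3), this gives $Pm_\theta\ge2c|\theta|^2$ on $T$ for some $c>0$. Moreover $P_Nm_{\hat\theta}\le Q_N(\hat\theta)\le Q_N(0)=0$. The Lemma, with $r_\theta=-m_\theta$ and $\varepsilon=c$, therefore gives on $\Omega_N$
$$2c|\hat\theta|^2\le(P-P_N)m_{\hat\theta}\le c|\hat\theta|^2+U_N/N .$$
Since $\Pr(\Omega_N)\to1$, we obtain $\hat\theta=O_p(N^{-1/2})$.

Off $\Omega_N$ we have $|\hat\alpha|\le D\le D\,(P_N-P)B$. So in all cases
$$N|\hat\alpha|^2\le U_N/c+D^2N\{(P_N-P)B\}^2,$$
which is UI by the Lemma and eq. (4). Finally,
$$Ph_{\hat\alpha}^2\le|\hat\alpha|^2P\Lambda^2,\qquad |P_Nh_{\hat\alpha}|\le|\hat\alpha|\,P\Lambda+D\,|(P_N-P)\Lambda| .$$
With eqs. (4) and (5), these bounds show that $N\mathcal E_N$ is UI.

*Step 3: expansion.* The remainder $r_\theta=m_\theta+\psi\,v\cdot\theta$ is almost surely flat, with Lipschitz constant at most $2(|Z|+1)\Lambda$. Given $\varepsilon>0$, dominated convergence provides $\delta>0$ such that its Lipschitz constant $J$ on $|\theta|\le\delta$ satisfies $PJ^2\le\varepsilon^2$. Applying the Lemma to $\pm r_\theta$ on this ball,
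$$N|(P_N-P)r_\theta|\le\varepsilon N|\theta|^2+U_N^++U_N^-,\qquad EU_N^\pm\le\pi(d+1)\varepsilon/2 .$$
Since $\varepsilon$ is arbitrary, $(P_N-P)r_\theta=o_p(1/N)$ at any random $\theta=O_p(N^{-1/2})$.

Let $\tilde\theta=(\kappa K)^{-1}P_N(\psi v)$, which is $O_p(N^{-1/2})$ because $P(\psi v)=0$. By eq. (6), at any random $\theta=O_p(N^{-1/2})$,
$$P_Nm_\theta=\tfrac\kappa2\,(\theta-\tilde\theta)'K(\theta-\tilde\theta)-\tfrac\kappa2\,\tilde\theta'K\tilde\theta+o_p(1/N). \tag{7}$$

Since $P\Lambda^2<\infty$, we have $\max_i\Lambda(X_i)=o_p(\sqrt N)$. So, with probability tending to one, $\tilde\theta\in\Theta\times\mathbb R$ and $\max_i|u_{\tilde\theta}(X_i)|\le1$. On that event,
$$P_Nm_{\hat\theta}\le Q_N(\hat\theta)\le Q_N(\tilde\theta)=P_Nm_{\tilde\theta}.$$
Using eq. (7) at both points gives $\hat\theta-\tilde\theta=o_p(N^{-1/2})$. As $K$ is block diagonal,
$$\hat\alpha=(\kappa\Sigma)^{-1}P_N(\psi\dot h)+o_p(N^{-1/2}). \tag{8}$$

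*Step 4: the risk.* The Lemma applied to $\pm h_\alpha$ gives $|P_Nh_{\hat\alpha}|\le|\hat\alpha|^2+O_p(1/N)=O_p(1/N)$. Substituting this and eqs. (6) and (8) into eq. (5),
$$N\mathcal E_N=V_N+o_p(1),\qquad V_N=N(P_NZ)^2+N\big|P_N(\kappa^{-1}\psi\,\Sigma^{-1/2}\dot h)\big|^2. \tag{9}$$
The vector $\kappa^{-1}\psi\,\Sigma^{-1/2}\dot h$ has mean zero and covariance $\tau^2I_d$, by independence of $X$ and $Z$. Hence $EV_N=\sigma^2+d\tau^2$ exactly.

Now $V_N$ is UI by eq. (4), and $N\mathcal E_N$ is UI by Step 2. Their difference tends to zero in probability, and therefore in mean. So $N\,E[\mathcal E_N]\to\sigma^2+d\tau^2$. **Q.E.D.**

## E Proof of Property 3

**proof:** The second expansion in eq. (6) uses only the local form of (A2). With (A3), it shows that (A1) holds on a small closed ball about $\alpha^*$. With probability tending to one, $\hat\alpha$ lies in this ball, and it is then a minimizer for the problem restricted to the ball. So eq. (9) applies.

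The variables $Z$ and $\psi\dot h$ are uncorrelated, because $P\dot h=0$. The central limit theorem now gives the stated limit for $V_N$, and hence for $N\mathcal E_N$. **Q.E.D.**
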